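# Three thresholds for $\mathcal W_\infty$-transport as a matching problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansil and Kitagawa attach to a $\mathcal W_\infty$-transport problem with $N$ target points a bipartite graph $G_\omega$ for each cost level $\omega$. In this note we ask how complicated this graph can be if it does not change for $1\le\omega<\gamma$. In Euclidean space, its largest possible number of cells of positive mass grows like a power of $N$ greater than one when $\gamma<\sqrt5$, like $N\log N$ when $\gamma=\sqrt5$, and like $N$ when $\gamma>\sqrt5$. Such graphs encode every matching problem when $\gamma\le\sqrt7$, and reduce to paths and cycles with leaves when $\gamma>\sqrt7$. If the graph is allowed to change, the threshold is $3$. Approximating $\mathcal W_\infty$ within any smaller factor is P-hard already in $\mathbb R^3$, while the factor $3$ is attained in polylogarithmic parallel time in every metric space.

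## 1. Introduction

### 1.1. Problem Statement

Let $\mu$ and $\nu$ be probability measures on a metric space $(X,d)$, where the support $Y$ of $\nu$ has $N<\infty$ points. The cost of a coupling $\pi$ of $\mu$ and $\nu$ is $\|d\|_{L^\infty(\pi)}$, and $\mathcal W_\infty(\mu,\nu)$ is the infimum of these costs. Bansil and Kitagawa [BK20] showed that a coupling of cost at most $\omega$ exists exactly when a certain weighted bipartite graph $G_\omega$ has a perfect matching.

They also used this correspondence in reverse. In [BK20, Section 3], an arbitrary matching problem is realized in $\mathbb R^N$ as $G_\omega$ for all $\omega$ in an interval, so that an approximate value of $\mathcal W_\infty$ already solves it. For the squared Euclidean cost the interval is $(1-1/N,1)$, which shrinks to a point as $N$ grows.

Here we ask what survives on an interval of fixed length. How large can a transport graph be if it persists that long? Can it still express an arbitrary matching problem? And how much error in $\mathcal W_\infty$ can any such reduction tolerate? Each question has a sharp threshold, and the three thresholds are different.

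### 1.2. Main results

We first fix terminology.

**Definition 1.1.** A *weighted bipartite graph* has vertex set $L\sqcup R$ and vertex weights $w\ge0$, with the same positive total on both sides. A *perfect matching* is a function $M\ge0$ on the edges such that $\sum_{e\ni v}M(e)=w(v)$ for every vertex $v$.

The *transport graph* $G_\omega$ has $L=2^Y$ and $R=Y$, with $A$ joined to $y$ when $y\in A$. Its weights are $w(y)=\nu(\{y\})$ and $w(A)=\mu(X_{A,\omega})$, where the *cell* $X_{A,\omega}$ consists of the points $x$ with $\{y\in Y\mid d(x,y)\le\omega\}=A$.

**Definition 1.2.** Let $\gamma>1$. The pair $(\mu,\nu)$ is *$\gamma$-persistent* if $G_\omega=G_1$ for all $\omega\in[1,\gamma)$. Its *reduced graph* is obtained from $G_1$ by deleting the vertices of weight zero, and then merging right vertices that have the same neighbors and adding their weights.

We write $\kappa(N,\gamma)$ for the largest number of cells of positive mass in $G_1$, over all $\gamma$-persistent pairs with at most $N$ target points in Euclidean spaces of any dimension.

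**Definition 1.3.** The pair $(\mu,\nu)$ *encodes* a weighted bipartite graph $H$ *with gap $\gamma$* if $\mathcal W_\infty(\mu,\nu)\le1$ when $H$ has a perfect matching, and $\mathcal W_\infty(\mu,\nu)\ge\gamma$ when it does not.

By the theorem of [BK20], a $\gamma$-persistent pair encodes its own transport graph with gap $\gamma$. Our first result concerns how many of the $2^N$ cells it can use.

**Theorem 1.4.** *For $N\ge2$, with constants depending only on $\gamma$:*

1. *if $\gamma>\sqrt5$, then $\kappa(N,\gamma)\asymp N$;*
2. *$\kappa(N,\sqrt5)\asymp N\log N$;*
3. *if $1<\gamma<\sqrt5$, then $N^{a}\lesssim\kappa(N,\gamma)\lesssim N^{b}$ for some $1<a\le b<\infty$.*

In particular, no interval of fixed length accommodates all transport graphs. Matching problems can nevertheless be encoded beyond $\sqrt5$.

**Theorem 1.5.**

1. *Every weighted bipartite graph is encoded with gap $\sqrt7$ by a $\sqrt7$-persistent pair supported on $O(|L||R|)$ points of Euclidean $\mathbb R^3$.*
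2. *Let $\gamma>\sqrt7$. In any Euclidean space, deleting the leaves from the reduced graph of a $\gamma$-persistent pair yields a disjoint union of paths and cycles. The perfect matchings of the reduced graph are then given by alternating sums of the weights, with one parameter for each cycle.*

Thus the method of holding $G_\omega$ fixed stops at exactly $\sqrt7$. Our last theorem finds the limit for all methods. Recall that NC refers to deterministic computation in polylogarithmic time on polynomially many processors, and RNC to its randomized version. Masses are rational numbers written in binary.

**Theorem 1.6.**

1. *Every weighted bipartite graph is encoded with gap $3$ by a pair supported on $O(|L||R|)$ points of $\mathbb Z^3$, for all the norms $\ell_p$, $1\le p\le\infty$, at once. For measures on $\mathbb Z^3$, distinguishing $\mathcal W_\infty=1$ from $\mathcal W_\infty\ge3$ is P-hard under logarithmic space reductions.*
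2. *For finitely supported $\mu$ and $\nu$ in any metric space, given the pairwise distances, one can select in NC a distance $\omega$ such that $\omega\le\mathcal W_\infty(\mu,\nu)\le3\omega$. A coupling of cost at most $3\mathcal W_\infty(\mu,\nu)$ can be computed in RNC.*

The algorithm uses distances only through comparisons, so it also applies to Euclidean points with rational coordinates. The following is then immediate.

**Corollary 1.7.** *Suppose $\mathrm P\ne\mathrm{NC}$. In Euclidean space of any dimension at least $3$, and in general metric spaces, $\mathcal W_\infty$ between finitely supported measures can be approximated within a factor $\alpha$ in NC if and only if $\alpha\ge3$.*

Section 2 proves the restrictions on persistent graphs. Section 3 gives the constructions showing that the thresholds are attained, and Section 4 contains the algorithm. We do not determine the exponent in Theorem 1.4(3), nor the analogue of Corollary 1.7 in the plane.

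### 1.3. Literature review

The basic theory of $\mathcal W_\infty$ is developed in [CDJ08], and exact sequential algorithms for discrete measures appear in [Sce23, CCCK24]. Agarwal, Chubet, Raghvendra and Yao [ACRY26] give a sequential $(4+\varepsilon)$-approximation in essentially quadratic time in general metrics, and relate factors below $2$ to bipartite matching. In an abstract metric space, a gap of $3$ is obtained by placing edges at distance $1$ and non-edges at distance $3$, a familiar device for bottleneck problems (see [HS86]). Theorem 1.5(2) shows that this device is unavailable in Euclidean space.

Euclidean realizations of graphs with a distance gap also occur in the study of clustering. Cohen-Addad and Karthik [CK19] realize the vertex–edge incidence graph of a complete graph with ratio about $1.848$. The ratio $\sqrt7$, which comes from a $120^\circ$ junction, appears in the hardness result of Feder and Greene for the $k$-supplier problem [FG88], and we use this junction for Theorem 1.5(1). We are not aware of earlier versions of Theorem 1.5(2) or of the transition at $\sqrt5$.

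A threshold between NC and P-hardness was found by Anderson and Mayr for the high degree subgraph problem [AM84]. Maximum flow with binary capacities is P-complete [GSS82, LW90], although its value can be approximated in RNC [SS91]. Such an approximation does not by itself help with $\mathcal W_\infty$, where an exponentially small unmatched mass can determine the answer. Our algorithm borrows the contraction of heavy edges from scaling algorithms such as [Orl93], and a final correction along a maximum spanning tree from [She13]. Its main feature is that the scales are treated simultaneously.

We use two results on ordinary, unweighted bipartite graphs. A perfect matching can be found in RNC [KUW86, MVV87], and its existence can be decided in NC [CGGRT26] (see also [KS26]). The second is needed only to make the first assertion of Theorem 1.6(2) deterministic.

## 2. Proofs of the restrictions on persistent graphs

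Throughout this section we fix a $\gamma$-persistent pair in a Euclidean space, with reduced graph $G$.

**Lemma 2.1.** *The vertices of $G$ can be identified with points so that:*

1. *vertices on opposite sides are at distance at most $1$ if adjacent, and at least $\gamma$ otherwise;*
2. *distinct vertices on the same side are at distance at least $\gamma-1$.*

*Moreover, two distinct vertices have at most five common neighbors if $\gamma\ge\sqrt5$, and at most one if $\gamma>\sqrt7$.*

*Proof.* For each $y\in Y$, the quantity $\mu(\{x\mid |x-y|\le\omega\})=\sum_{A\ni y}w(A)$ is constant for $\omega\in[1,\gamma)$. Hence $\mu(\{x\mid 1<|x-y|<\gamma\})=0$. Represent each cell of positive mass by one of its points outside these null sets, and each merged right vertex by one of its members. This gives (1).

Distinct vertices on the same side have different neighborhoods. Some vertex is therefore within $1$ of one and at least $\gamma$ from the other, which gives (2).

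Put $s=\gamma-1$. By the parallelogram law, the common neighbors of two vertices lie in a ball of squared radius $1-s^2/4$ about their midpoint. If there are $k\ge1$ of them, summing their squared mutual distances gives
$$(k-1)s^2\le 2k\,(1-s^2/4).$$
For $\gamma\ge\sqrt5$ we have $s^2>3/2$, so $k<6$. For $\gamma>\sqrt7$ we have $s^2>2$, so $k<2$. ∎

Conversely, suppose $\mu$ and $\nu$ are finitely supported and no distance between their supports lies in $(1,\gamma)$. Then the pair is clearly $\gamma$-persistent. We use this in Section 3.

**Lemma 2.2.** *Suppose any two vertices of $G$ have at most $k$ common neighbors. Let $a_1,\dots,a_D$ be distinct neighbors of a vertex $v$, let $b_i\ne v$ be a neighbor of $a_i$, and let $\bar b$ be the mean of the $b_i$. Then*
$$\Big(1-\frac kD\Big)\gamma^2+\frac12|\bar b-v|^2\le5-\frac1D.\tag{2.1}$$

*Proof.* Write $\mathbb E$ for the average over $i$, and put $\bar a=\mathbb Ea_i$, $u_i=b_i-a_i$ and $p_i=a_i-\bar a$. Then $|u_i|\le1$, $\mathbb Ep_i=0$ and $\mathbb E|p_i|^2\le1-|\bar a-v|^2$.

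Each $b_i$ is adjacent to at most $k$ of the $a_j$, one of which is $a_i$. Since $b_i-a_j=u_i+p_i-p_j$, we obtain
$$\Big(1-\frac kD\Big)\gamma^2\le\frac1{D^2}\sum_{i\ne j}|b_i-a_j|^2=\Big(1-\frac1D\Big)\mathbb E|u_i|^2+2\,\mathbb E\langle u_i,p_i\rangle+2\,\mathbb E|p_i|^2.$$
The mean of $u_i-p_i$ is $\bar b-\bar a$, so
$$2\,\mathbb E\langle u_i,p_i\rangle=\mathbb E|u_i|^2+\mathbb E|p_i|^2-\mathbb E|u_i-p_i|^2\le2-|\bar b-\bar a|^2.$$
Thus $(1-k/D)\gamma^2\le5-1/D-|\bar b-\bar a|^2-2|\bar a-v|^2$. Finally, $\frac12|\bar b-v|^2\le|\bar b-\bar a|^2+|\bar a-v|^2$. ∎

**Remark 2.3.** For $k=1$, inequality (2.1) gives $\gamma^2\le5+4/(D-1)$. Our three thresholds are the values of this bound at $D=\infty$, $3$ and $2$.

*Proof of Theorem 1.5(2).* If a vertex had three neighbors that are not leaves, then (2.1) with $k=1$ and $D=3$ would give $\gamma^2\le7$. Hence the graph obtained by deleting the leaves has maximum degree at most two.

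In a perfect matching, the edge at a leaf carries the weight of that leaf. Subtract these amounts from the weights of the remaining vertices. Along a path, the edge values are then determined successively, as alternating sums of weights. Along a cycle, which has even length, they are alternating sums plus or minus the value on one chosen edge. ∎

*Proof of the upper bounds in Theorem 1.4.* At most $N+1$ left vertices of $G$ have degree at most one. Let $m$ be the number of the others.

*The case $\gamma>\sqrt5$.* If a right vertex has $D$ neighbors that are not leaves, then (2.1) with $k=5$ gives $D\le5\gamma^2/(\gamma^2-5)$. Hence $m\lesssim N$.

*The case $\gamma=\sqrt5$.* We may assume $m>0$. For each of the $m$ left vertices, choose two of its neighbors and join them. This defines a multigraph on at most $N$ points, with multiplicities at most five and squared edge lengths in $(3/2,4]$. By (2.1), any $j$ edges $yb_1,\dots,yb_j$ at a vertex $y$ satisfy
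$$\Big|\sum_{i=1}^j(b_i-y)\Big|^2\le48j.\tag{2.2}$$
Repeatedly deleting vertices of degree less than $D:=m/N$ leaves a nonempty multigraph $F$ of minimum degree at least $D$. Fix a vertex $z$ of $F$ and put $\phi(y)=|y-z|^2$.

Call an edge $yb$ of $F$ *good at $y$* if $|\langle b-y,y-z\rangle|\le1/2$, and *bad at $y$* otherwise. If it is good at $y$, then
$$0<\phi(b)-\phi(y)=|b-y|^2+2\langle b-y,y-z\rangle\le5.$$
In particular, it must be bad at $b$.

If $j$ edges at $y$ have inner product greater than $1/2$, then (2.2) gives $j/2\le\sqrt{48j\phi(y)}$, so $j\le192\phi(y)$. The same holds for inner products less than $-1/2$. Consequently, when $\phi(y)\le D/1536$, at most a quarter of the edges at $y$ are bad there.

Let $V(t)$ be the sum of the degrees in $F$ over $\{\phi\le t\}$. An edge that is good at a vertex of this set is bad at a vertex of $\{\phi\le t+5\}$. Therefore
$$\tfrac34V(t)\le\tfrac14V(t+5)\qquad\text{whenever }t+5\le D/1536.$$
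Since $V(0)\ge1$ and $V\le5N^2$, we get $3^{\lfloor D/7680\rfloor}\le5N^2$. Thus $m=DN\lesssim N\log N$.

*The case of arbitrary $\gamma>1$.* We use the perceptron bound [Nov62]. It says that if $|v_i|\le R$ and $|\langle\xi,v_i\rangle|\ge\delta>0$ for all $i$, then some signed sum $\xi'$ of at most $(R|\xi|/\delta)^2$ of the $v_i$, with repetition, satisfies $\langle\xi',v_i\rangle\langle\xi,v_i\rangle>0$ for all $i$.

Let $x$ be a left vertex that has a neighbor, and take this neighbor as the origin. Then $|x|\le1$, and all neighbors of $x$ lie in the ball $|y|\le2$. For right vertices $y$ in this ball,
$$|x-y|^2-\tfrac{1+\gamma^2}2=\Big\langle\big(-2x,\ 1,\ |x|^2-\tfrac{1+\gamma^2}2\big),\ \big(y,\ |y|^2,\ 1\big)\Big\rangle$$
has absolute value at least $(\gamma^2-1)/2$, and is negative exactly at the neighbors of $x$. Both vectors have norm bounded in terms of $\gamma$. The neighborhood of $x$ is therefore determined by the origin and a signed list of at most $C(\gamma)$ right vertices. Hence $\kappa(N,\gamma)\le1+N(2N+1)^{C(\gamma)}$. ∎

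## 3. Optimality Bounds

We now give the constructions, beginning with those for the number of cells.

*Proof of the lower bounds in Theorem 1.4.* Taking $\mu=\nu$ on $N$ widely separated points gives $\kappa(N,\gamma)\ge N$.

For $\gamma=\sqrt5$, let $Y=\{0,2\}^k$ with $k=\lfloor\log_2N\rfloor$, and let $\mu$ charge the $k2^{k-1}$ midpoints of the edges of this cube. Each midpoint is at distance $1$ from the ends of its edge and at least $\sqrt5$ from the other vertices.

Now let $1<\gamma<\sqrt5$, so that $\theta=(\gamma^2-1)/4\in(0,1)$. Fix an integer $C\ge4(eC/\theta)^\theta$. For $k\ge1$ put
$$m=Ck,\qquad B=\big(2(eC/\theta)^\theta\big)^k.$$
Then $B\ge2$ and $\binom mk\ge C^k\ge2^kB$.

Let $u,v\in\{0,1\}^m$ differ in $k$ coordinates, and let $x$ be their midpoint. For $y\in\{0,1\}^m$ we have $|x-y|^2=k/4+j$, where $j$ counts the coordinates in which $y$ differs from both $u$ and $v$. Thus $|x-y|<\gamma\sqrt k/2$ holds for at most
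$$2^k\sum_{j<\theta k}\binom mj\le B$$
points $y$.

Form $Y$ by keeping each point of the cube independently with probability $1/B$. Call such a pair $\{u,v\}$ *isolated* if $u,v\in Y$ and every other point of $Y$ is at distance at least $\gamma\sqrt k/2$ from $x$. The expected number of isolated pairs is at least
$$2^{m-1}\binom mkB^{-2}(1-1/B)^B\ge2^{k-3}\cdot\frac{2^m}B=2^{k-3}\,\mathbb E|Y|.$$
Some nonempty $Y$ therefore has at least $2^{k-3}|Y|$ isolated pairs. Rescale by $2/\sqrt k$ and let $\mu$ charge their midpoints. The resulting pair of measures is $\gamma$-persistent, with one cell for each isolated pair.

For large $N$, choose $k=\lfloor C^{-1}\log_2N\rfloor$ and take $\lfloor N/|Y|\rfloor$ distant translates. This gives $\kappa(N,\gamma)\ge N^{1+1/C}/32$. ∎

The next construction replaces each vertex of a graph by a tree carrying a large mass. Within a tree the transport graph may change with $\omega$, but this cannot affect the exchange of mass between trees.

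**Proposition 3.1.** *Every weighted bipartite graph $H$ is encoded with gap $3$, in every $\ell_p$ norm, by a pair with disjoint supports on $O(|L||R|)$ points of $\mathbb Z^3$.*

*Proof.* Write $L=\{l_1,\dots,l_s\}$ and $R=\{r_1,\dots,r_t\}$, and let $U$ be the total weight of one side. Define trees made of unit lattice segments as follows.

- $T_{l_i}$ consists of the points $(a,4i,0)$ with $0\le a\le4t$, together with $(4j,4i,1)$ and $(4j,4i,2)$ for each neighbor $r_j$ of $l_i$. Its root is $(0,4i,0)$.
- $T_{r_j}$ consists of the points $(4j,a,5)$ with $0\le a\le4s$, together with $(4j,4i,4)$ and $(4j,4i,3)$ for each neighbor $l_i$ of $r_j$. Its root is $(4j,0,5)$.

For each edge $l_ir_j$, call the segment from $(4j,4i,2)$ to $(4j,4i,3)$ a *bridge*.

Give each point a mass equal to $U$ times its degree in its own tree, and add $w(v)$ at the root of $T_v$. The points with even coordinate sum form $\mu$, and the odd points form $\nu$. Left roots are even and right roots are odd, so
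$$\mu(T_l)-\nu(T_l)=w(l),\qquad\nu(T_r)-\mu(T_r)=w(r).\tag{3.1}$$
The total masses agree, and we suppress their common normalization.

Suppose $M$ is a perfect matching of $H$. Start with the value $U$ on every tree edge and $0$ on every bridge. For each edge $lr$ of $H$, follow the path from the root of $T_l$ across their bridge to the root of $T_r$. Add $M(lr)$ on each step from an even point to an odd point, and subtract it on the other steps. Bridges only receive additions, and no tree edge loses more than $U$ in total. The result is a coupling of cost $1$.

For the converse, let $x$ be even and $y$ odd, in different trees, with $\|x-y\|_\infty<3$. Two trees on the same side are at distance at least $4$. Even points of right trees have height at least $4$, while odd points of left trees have height at most $1$. Hence $x\in T_{l_i}$ and $y\in T_{r_j}$ for some $i,j$. The first coordinate of $x$ is within $2$ of $4j$, and the second coordinate of $y$ is within $2$ of $4i$. If $l_ir_j$ were not an edge, $x$ would have height $0$ and $y$ height $5$, which is impossible.

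So a coupling $\pi$ of cost less than $3$ moves mass between trees only from $T_l$ to $T_r$, where $lr$ is an edge. By (3.1), $M(lr)=\pi(T_l\times T_r)$ is a perfect matching. ∎

*Proof of Theorem 1.5(1).* The trees and bridges above form a weighted bipartite graph $\Gamma$ of maximum degree at most three. By the preceding proof, it has a perfect matching exactly when $H$ does. It is a subgraph of one fixed doubly periodic graph of maximum degree three, obtained by taking full lines and all bridges for $i,j\in\mathbb Z$.

Redraw this infinite graph periodically in $\mathbb R^3$ by smooth arcs that meet only at common ends. Arrange that the arcs are straight near their ends, and that any two arcs at a vertex make an angle of $120^\circ$. Dilate the drawing by a large absolute constant. By periodicity and compactness, any two of its points at distance less than $3$ then fall into one of two cases:

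- (a) they lie on one arc, and the subarc between them has length at most $1.01$ times their distance;
- (b) they lie on the straight parts of two arcs at a common end, and neither is that end.

Divide each arc of $\Gamma$ into an odd number of steps with arc lengths in $[0.9,1]$, the first two and last two having length exactly $1$. This is possible because the arcs are long. The subdivided graph is bipartite and has $O(|L||R|)$ vertices.

Adjacent vertices are within distance $1$. Consider nonadjacent vertices on opposite sides, at distance less than $3$. In case (a) they are at least three steps apart, so their distance is at least $2.7/1.01>\sqrt7$. In case (b) their distances to the common end are, in some order, $a\ge1$ and $b\ge2$. Their squared distance is then $a^2+ab+b^2\ge7$.

Give every new vertex the weight $B$, the total weight of $\Gamma$. After normalization, the two sides define a $\sqrt7$-persistent pair. A perfect matching takes values $\tau,B-\tau,\tau,\dots,\tau$ along each subdivided edge, so the perfect matchings correspond to those of $\Gamma$. ∎

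To finish the hardness proof we recall a standard reduction. A *flow problem* is a directed graph with integer lower and upper bounds on the value of each arc and on the net outflow at each node.

**Lemma 3.2.** *A flow problem can be converted in logarithmic space into a perfect matching problem with integer weights, so that solutions correspond to solutions and integer solutions to integer solutions. If the bounds are polynomially bounded, finding an integer solution reduces to unweighted bipartite perfect matching, and so does deciding whether one exists.*

*Proof.* Add a node with an arc to each old node, carrying that node's net outflow. Subtract the lower bounds and set aside the loops. The problem becomes $0\le f(e)\le u(e)$, with a prescribed net outflow $\beta(v)$ at each node.

Create a left vertex of weight $u(e)$ for each arc $e$, joined to the two ends of $e$. Give the node $v$, as a right vertex, the weight $\sum_{e\text{ leaving }v}u(e)-\beta(v)$. A flow corresponds to the matching that sends $f(e)$ to the head of $e$ and $u(e)-f(e)$ to its tail. A negative weight signals infeasibility, and the problem is trivial if all weights vanish.

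For the last assertion, replace each vertex by as many copies as its weight. ∎

*Proof of Theorem 1.6(1).* Deciding whether a network with binary capacities carries a flow of a given value is P-complete [LW90]. Apply Lemma 3.2 and then Proposition 3.1, whose construction needs only logarithmic space. Since the supports are disjoint subsets of $\mathbb Z^3$, we always have $\mathcal W_\infty\ge1$. ∎

## 4. A parallel algorithm

### 4.1. Signed matchings

Let $H=(V,E)$ be a weighted bipartite graph with positive weights. Let $H^3$ have the same vertices and weights, with $l$ joined to $r$ when $H$ contains a walk of length one or three between them. A *signed matching* is a function $\sigma:E\to\mathbb R$ with $\sum_{e\ni v}\sigma(e)=w(v)$ for every $v$.

**Lemma 4.1.** *Suppose $\sigma$ is a signed matching whose negative part satisfies $q(v):=\sum_{e\ni v}\sigma^-(e)\le w(v)$ for every $v$. Put $p=w+q$ and $a=q/p$, and extend $\sigma$ by zero to non-edges. Then*
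$$M(l,r)=\big(1-a(l)-a(r)\big)\sigma^+(l,r)+\sum_{l',r'}\frac{\sigma^+(l,r')\,\sigma^-(l',r')\,\sigma^+(l',r)}{p(r')\,p(l')}\tag{4.1}$$
*is a perfect matching of $H^3$.*

*Proof.* Since $a\le1/2$, we have $M\ge0$, and $M$ is supported on the edges of $H^3$. The sum of $\sigma^+$ at $v$ is $p(v)$. Summing the first term over $r$ gives $w(l)-\sum_ra(r)\sigma^+(l,r)$, and summing the second gives $\sum_{r'}a(r')\sigma^+(l,r')$. Hence $\sum_rM(l,r)=w(l)$. The other marginal is symmetric. ∎

Put $n=|V|+|E|$, and let $u(e)$ be the smaller of the weights at the two ends of $e$. Every perfect matching satisfies $0\le M\le u$. Lemma 4.1 applies to every signed matching with
$$\sigma\ge-u/n.\tag{4.2}$$
Thus each edge has a tolerance proportional to its own scale, which lets us separate the scales.

### 4.2. Description of Algorithm

We first reject $H$ if some connected component has different left and right total weights. Set $K=10n^4$, and rescale the weights to be integers at least $K$. The edges of *class $i$* are
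$$E_i=\{e\mid K^i\le u(e)<K^{i+1}\}.$$
Then $E_0=\emptyset$, and the largest class is polynomially bounded in the input length. Let $\mathcal P_i$ be the partition of $V$ into the components formed by the edges of class at least $i$. If no such edge crosses a set $S\subset V$, then $S$ is a union of at most $n$ parts of $\mathcal P_i$.

Orient all edges from left to right. For $f:E\to\mathbb R$, let $\partial f(S)$ be the net outflow from $S$, and put
$$\beta(S)=w(S\cap L)-w(S\cap R),\qquad\rho_f(S)=\beta(S)-\partial f(S).$$
The residual $\rho_f$ is additive in $S$. It vanishes identically exactly when $f$ is a signed matching.

For each $i$ from $0$ to the largest class, consider the following problem.

> **$(A_i)$** Find $g_i:E\to K^i\mathbb Z$, vanishing outside $E_i\cup E_{i+1}$, such that $0\le g_i\le u$ and $|\rho_{g_i}(C)|\le nK^i$ for all $C\in\mathcal P_{i+2}$.

After contracting the parts of $\mathcal P_{i+2}$ and dividing by $K^i$, this asks for an integer flow with arc values at most $K^2$. All bounds can be rounded inward, and those at the nodes can be intersected with $[-nK^2,nK^2]$. By Lemma 3.2, $(A_i)$ is an unweighted bipartite matching problem of polynomial size.

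**Proposition 4.2.** *If $H$ has a perfect matching, then every $(A_i)$ is solvable. If every $(A_i)$ is solvable, then $H^3$ has a perfect matching.*

*Proof.* Given a perfect matching, round it down to multiples of $K^i$ on $E_i\cup E_{i+1}$ and replace it by zero elsewhere. An edge crossing a part of $\mathcal P_{i+2}$ has class at most $i+1$, so its value changes by less than $K^i$. This solves $(A_i)$.

For the second claim we use Gale's feasibility theorem (see [Sch03, Chapter 11]). Since $\beta(V)=0$, a signed matching satisfying (4.2) exists provided that
$$\beta(S)\le\frac1n\sum_{e\text{ entering }S}u(e)$$
for every set $S$ with no leaving edge. If no edge enters $S$ either, then $S$ is a union of components and $\beta(S)=0$.

Otherwise let $i+1$ be the largest class of an entering edge. Then $S$ is a union of parts of $\mathcal P_{i+2}$, and $\partial g_i(S)\le0$. Hence
$$\beta(S)\le\rho_{g_i}(S)\le n^2K^i\le K^{i+1}/n,$$
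as required. Now apply Lemma 4.1. ∎

This suffices to approximate the value. To produce a coupling, we must reconcile solutions that were found independently at different scales. The next lemma shows that arbitrary choices on the even classes are nearly compatible.

**Lemma 4.3.** *Suppose $H$ has a perfect matching, and let $g_i$ be any solution of $(A_i)$ for each even $i$. There is a signed matching $f$ such that*
$$-\frac{2n}Ku\le f\le2u,\qquad|f-g_i|\le2n^2K^i\ \text{ on }E_i\text{ for every even }i.$$

*Proof.* Fix a perfect matching $M$ and an even $i$. Regard $\delta=g_i-M$, restricted to $E_i\cup E_{i+1}$, as a flow on the multigraph whose nodes are the parts of $\mathcal P_{i+2}$. Since $M<K^i$ on the lower classes, $|\partial\delta(C)|\le2nK^i$ at each node.

Decompose $\delta$ into positive multiples of simple paths and simple cycles (loops included). Do so in such a way that each edge is always traversed according to the sign of $\delta$, and the paths run from nodes of positive outflow to nodes of negative outflow. The coefficients of the paths sum to at most $n^2K^i$.

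Keep only the cycles that meet $E_i$. Their coefficients sum to at most $\sum_{e\in E_i}|\delta(e)|\le nK^{i+1}$. Complete each to a cycle of $H$ by inserting, in each part it visits, a simple path of edges of class at least $i+2$. Their sum is a circulation $z_i$ with the following properties:

- $z_i$ vanishes on the classes below $i$, and $|z_i|\le nK^{i+1}$ everywhere;
- on $E_i\cup E_{i+1}$, the value of $M+z_i$ lies between $M$ and $g_i$, hence in $[0,u]$;
- on $E_i$, we have $|M+z_i-g_i|\le n^2K^i$, since only paths were discarded there.

Put $f=M+\sum_{i\text{ even}}z_i$, which is a signed matching. On $E_i\cup E_{i+1}$, the circulations other than $z_i$ contribute at most
$$\sum_{j\le i-2}nK^{j+1}\le2nK^{i-1}\le\frac{2n}Ku$$
in absolute value. Both claims follow. ∎

The function $f$ is never computed. It serves only to show that a second round of small problems, one for each even $i$, is solvable.

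> **$(B_i)$** Find $h_i:E\to K^i\mathbb Z$, vanishing outside $E_i\cup E_{i+1}\cup E_{i+2}$, such that
>
> - $-2nu/K\le h_i\le2u$;
> - $|h_i-g_j|\le3n^2K^j$ on $E_j$, for $j=i$ and $j=i+2$;
> - $|\rho_{h_i}(C)|\le2nK^i$ for all $C\in\mathcal P_{i+3}$.

In units of $K^i$ the arc values are bounded by $2K^3$. So this too is an unweighted bipartite matching problem of polynomial size.

**Proposition 4.4.** *If $H$ has a perfect matching, then every $(B_i)$ is solvable, whichever solutions $g_i$ were chosen. From any solutions of all the $(B_i)$, one can compute in NC a signed matching satisfying (4.2).*

*Proof.* Take $f$ from Lemma 4.3. Round it toward zero to multiples of $K^i$ on the three classes concerned, and replace it by zero elsewhere. Rounding changes values by less than $K^i$, and $|f|<2K^i$ on the lower classes. This solves $(B_i)$.

Now let solutions $h_i$ be given. Define $h=h_i$ on $E_{i+1}\cup E_{i+2}$ for each even $i\ge0$. Let $T$ be a spanning forest of $H$ of maximum total $u$-weight. Because the components are balanced, there is a unique signed matching $\sigma$ that agrees with $h$ outside $T$. For $t\in T$ it is given by
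$$\sigma(t)=h(t)+\rho_h(S),$$
where $S$ is the component of $T-t$ containing the left end of $t$.

Suppose $t\in E_{i+1}\cup E_{i+2}$ with $i$ even. By maximality of $T$, every edge $e$ crossing $S$ has $u(e)\le u(t)$, and hence class at most $i+2$. So $S$ is a union of parts of $\mathcal P_{i+3}$, and $|\rho_{h_i}(S)|\le2n^2K^i$.

We also have $|h-h_i|\le6n^2K^i$ on every class up to $i+2$. On classes $i+1$ and $i+2$ the difference is zero. On class $i$, both $h=h_{i-2}$ and $h_i$ are within $3n^2K^i$ of $g_i$. On the lower classes, $h_i=0$ and $|h|<2K^i$.

It follows that $|\rho_h(S)|\le8n^3K^i\le8n^3u(t)/K$. Therefore, on every edge,
$$\sigma\ge-\frac{2n+8n^3}K\,u\ge-\frac un.$$
Connected components, maximum spanning forests and the arithmetic involved are all computable in NC [KR90]. ∎

*Proof of Theorem 1.6(2).* For each distance $\omega$ between the two supports, let $H_\omega$ join the source and target points at distance at most $\omega$, with the masses as weights. We treat all these graphs in parallel. One of these distances is $\mathcal W_\infty(\mu,\nu)$, and its graph has a perfect matching. By the triangle inequality, a perfect matching of $H_\omega^3$ is a coupling of cost at most $3\omega$.

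For the value, take the least $\omega$ for which the components are balanced and every $(A_i)$ is solvable. These tests are in NC by [CGGRT26], and Proposition 4.2 gives $\omega\le\mathcal W_\infty(\mu,\nu)\le3\omega$.

For the coupling, use the algorithm of [MVV87] first on all the $(A_i)$ and then on all the $(B_i)$. Independent parallel repetitions ensure that, with high probability, every solvable instance is solved. Take the least $\omega$ for which the components are balanced and both rounds succeed. By Propositions 4.2 and 4.4, we have $\omega\le\mathcal W_\infty(\mu,\nu)$. Proposition 4.4 and formula (4.1) then give a coupling of cost at most $3\omega$. ∎

**Remark 4.5.** The source need not be discrete if the nonzero weights of $G_\omega$ are given as rational numbers. The algorithm then either reports that no coupling has cost at most $\omega$, or returns a perfect matching $M$ of $H^3$, where $H$ is $G_\omega$ without its vertices of weight zero. Sending the fraction $M(A,y)/w(A)$ of each cell $X_{A,\omega}$ to $y$, as in [BK20], costs at most $3\omega$, because the middle left vertex of each walk is a nonempty cell.

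## References

[ACRY26] P. K. Agarwal, O. Chubet, S. Raghvendra, K. Yao, *A scalable constant-factor approximation algorithm for $W_p$ optimal transport*, ICLR 2026.

[AM84] R. Anderson, E. W. Mayr, *A P-complete problem and approximations to it*, technical report, Stanford University, 1984.

[BK20] M. Bansil, J. Kitagawa, *$\mathcal W_\infty$-transport with discrete target as a combinatorial matching problem*, arXiv:2007.07980.

[CCCK24] S. Cabello, S.-W. Cheng, O. Cheong, C. Knauer, *Geometric matching and bottleneck problems*, SoCG 2024.

[CDJ08] T. Champion, L. De Pascale, P. Juutinen, *The $\infty$-Wasserstein distance: local solutions and existence of optimal transport maps*, SIAM J. Math. Anal. 40 (2008).

[CGGRT26] A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, T. Thierauf, *Bipartite matching is in NC*, preprint, 2026.

[CK19] V. Cohen-Addad, Karthik C. S., *Inapproximability of clustering in $L_p$ metrics*, FOCS 2019.

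[FG88] T. Feder, D. Greene, *Optimal algorithms for approximate clustering*, STOC 1988.

[GSS82] L. Goldschlager, R. Shaw, J. Staples, *The maximum flow problem is log space complete for P*, Theoret. Comput. Sci. 21 (1982).

[HS86] D. Hochbaum, D. Shmoys, *A unified approach to approximation algorithms for bottleneck problems*, J. ACM 33 (1986).

[KR90] R. Karp, V. Ramachandran, *Parallel algorithms for shared-memory machines*, Handbook of Theoretical Computer Science, Vol. A, 1990.

[KS26] S. Kopparty, S. Saraf, *On the CGGRT criterion for detecting bipartite perfect matchings in NC*, arXiv:2607.15554.

[KUW86] R. Karp, E. Upfal, A. Wigderson, *Constructing a perfect matching is in random NC*, Combinatorica 6 (1986).

[LW90] T. Lengauer, K. Wagner, *The binary network flow problem is logspace complete for P*, Theoret. Comput. Sci. 75 (1990).

[MVV87] K. Mulmuley, U. Vazirani, V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica 7 (1987).

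[Nov62] A. Novikoff, *On convergence proofs on perceptrons*, Symposium on the Mathematical Theory of Automata, 1962.

[Orl93] J. Orlin, *A faster strongly polynomial minimum cost flow algorithm*, Oper. Res. 41 (1993).

[Sce23] M. Scetbon, *Polynomial-time solvers for the discrete $\infty$-optimal transport problems*, arXiv:2304.13467.

[Sch03] A. Schrijver, *Combinatorial Optimization*, Springer, 2003.

[She13] J. Sherman, *Nearly maximum flows in nearly linear time*, FOCS 2013.

[SS91] M. Serna, P. Spirakis, *Tight RNC approximations to max flow*, STACS 1991.
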